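\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A short proof of the Wang--Zheng theorem on singular\\
backward stochastic Volterra integral equations}
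\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zheng proved existence, uniqueness and stability of adapted
M-solutions for backward stochastic Volterra integral equations in a separable
Hilbert space, in the filtration of a cylindrical Brownian motion. The free
term is square integrable. The generator vanishes at the origin and is
Lipschitz in $Y(s)$, $Z(t,s)$ and $Z(s,t)$ with three deterministic kernels.
The first kernel is square integrable, the other two have $L^2$-norms in $s$
that are bounded in $t$, and the third is also small on the intervals of
suitable finite partitions. We give a short proof of this theorem under the
same hypotheses. The equation is written as a fixed point problem for one
process, and an explicit equivalent norm makes the map a contraction on the
whole time interval. No auxiliary backward differential equation or Fredholm
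equation is solved, and no local solutions are patched together. From
stochastic calculus we use only martingale representation and It\^o's isometry.
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and separable Hilbert spaces $H$ and $V$, and write $\HS$
for the space of Hilbert--Schmidt operators from $V$ to $H$. The noise is a
cylindrical Brownian motion $W$ over $V$, carried by a complete probability
space $(\Omega,\cF,\mathbb P)$. Its augmented natural filtration is denoted by
$\F=\{\cF_t\}_{t\in[0,T]}$.

This paper concerns the backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{BSVIE}
Y(t)=\psi(t)+\int_t^T g(t,s,Y(s),Z(t,s),Z(s,t))\,ds-\int_t^T Z(t,s)\,dW(s),
\qquad t\in[0,T],
\end{equation}
with an $H$-valued \emph{free term} $\psi$ and \emph{generator} $g$. An
\emph{adapted M-solution} is a pair $(Y,Z)$ in the space $\cH^2[0,T]$ of square
integrable adapted pairs (see Section 2) which, for almost every $t$, almost
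surely satisfies both \eqref{BSVIE} and
\begin{equation}\label{M}
Y(t)=\E Y(t)+\int_0^t Z(t,s)\,dW(s).
\end{equation}

Such equations extend the backward stochastic differential equations (BSDEs) of
Pardoux--Peng \cite{PP}. Lin \cite{Lin} treated a case without $Z(s,t)$. The
general form and the notion of M-solution are due to Yong \cite{Y06,Y08}. In
\cite{Y08}, and in its Hilbert space version by Anh--Grecksch--Yong \cite{AGY},
each of the Lipschitz kernels $L=L_y,L_{z_1},L_{z_2}$ of $g$ is required to
satisfy
\begin{equation}\label{old}
\sup_{t}\int_t^T L(t,s)^{2+\e}\,ds<\infty\qquad\text{for some }\e>0.
\end{equation}
Wang--Zheng \cite[Theorem 3.3]{WZ} replaced \eqref{old} by three weaker
conditions with exponent $2$, recalled in (H3.1) below. Three earlier methods of
proving well-posedness are relevant here.

\begin{itemize}
\item Patching local solutions: This is the method of \cite{Y08} and
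\cite{WZ}. One first solves a parametrized family of nonlinear BSDEs, and
deduces the solvability of a stochastic Fredholm equation and of a reduced
BSVIE. A contraction then gives the solution near $T$. Three further steps
extend it to a larger square, and an induction finishes the proof.
Asadzade--Mahmudov \cite{AM} follow the same scheme for mean-field equations. It
is the only method we know to have been carried out under (H3.1).

\item Exponential weights: Shi--Wang \cite{SW} obtained a global contraction
when each kernel is a suitably integrable function of $s$ times a kernel
satisfying \eqref{old}. A shorter version in Wang--Shi \cite[Section 3]{WS}
takes the solvability of the reduced BSVIE as given, and imposes \eqref{old} on
$L_{z_1}$ and $L_{z_2}$. As noted in \cite[Remark 3.7(ii)]{WZ}, this approach
requires more than (H3.1).

\item Continuation: Hamaguchi \cite{Ham} combined a priori estimates with the
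method of continuation, and needed no BSDE theory. That work concerns discounted
equations on an infinite horizon, with kernels of convolution type.
\end{itemize}

Our aim is to prove the full theorem of Wang--Zheng, with both of its estimates,
by one application of the contraction principle. The closest earlier argument is
that of \cite{SW}. We replace its exponential norm by the norm whose square is
\[
\E\int_0^T p(t)\Big(|Y(t)|^2+\int_t^T q(t,s)|Z(t,s)|^2\,ds\Big)dt,
\qquad q(t,s)=\exp\Big(16\int_t^s L_{z_1}(t,r)^2\,dr\Big),
\]
where $p$ is a step function. Each weight removes one part of the proof in
\cite{WZ}.

\begin{itemize}
\item The weight $q$: It is fitted to $L_{z_1}(t,\cdot)$ separately for each
$t$, and controls $Z(t,s)$ through one deterministic integration by parts. The
family of BSDEs and the reduced BSVIE are no longer needed.

\item The weight $p$: Its jumps make the contributions of $Y(s)$ and $Z(s,t)$
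small on all of $[0,T]$ at once. The Fredholm equation, the extension steps and
the induction are no longer needed.
\end{itemize}

Section 2 fixes notation and encodes the pair $(Y,Z)$ in a single process.
Section 3 contains the theorem and its proof, followed by two examples that
explain the form of the weights. Section 4 is a concluding remark.

\section{Preliminaries}

We write $|\cdot|$ for the norms of $H$ and $\HS$, and set
$\|\xi\|_2=(\E|\xi|^2)^{1/2}$ and $\E_t=\E[\,\cdot\,|\cF_t]$. Processes are
jointly measurable in their time variables and $\omega$, with $\cF_T$ as the
$\sigma$-field on $\Omega$. They are identified when they agree almost
everywhere. Let $\cX=L^2_{\cF_T}(0,T;H)$ be the Hilbert space of $H$-valued
processes $X$, not necessarily adapted, with
\[
\|X\|^2:=\int_0^T\|X(t)\|_2^2\,dt<\infty .
\]
The space $\cH^2[0,T]$ consists of the pairs $Y:[0,T]\times\Omega\to H$,
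$Z:[0,T]^2\times\Omega\to\HS$ such that $Y$ and each $Z(t,\cdot)$ are adapted
and
\[
\|(Y,Z)\|_{\cH^2}^2:=\int_0^T\|Y(t)\|_2^2\,dt
+\int_0^T\!\!\int_0^T\|Z(t,s)\|_2^2\,ds\,dt<\infty .
\]

A \emph{kernel} is a deterministic nonnegative measurable function on
$\Delta^*=\{(t,s):0\les t<s\les T\}$. The square integrable kernels form the
class $L^2(\Delta^*)$. As in \cite{HW,WZ}, a kernel $L$ belongs to
$\sL^2(\Delta^*)$ if
\begin{itemize}
\item[1)] $\displaystyle\esssup_{t\in(0,T)}\int_t^TL(t,s)^2\,ds<\infty$, and
\item[2)] for every $\delta>0$ there is a partition $0=U_0<U_1<\dots<U_m=T$ with
\[
\esssup_{t\in(U_i,U_{i+1})}\int_t^{U_{i+1}}L(t,s)^2\,ds<\delta,
\qquad 0\les i<m.
\]
\end{itemize}

We use the martingale representation theorem in the following form (see, e.g.,
\cite[Chapter 2]{LZ}). For every $\cF_T$-measurable $\xi:\Omega\to H$ with
$\|\xi\|_2<\infty$, there is a unique square integrable, progressively
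measurable, $\HS$-valued process $\zeta$ such that
$\xi=\E\xi+\int_0^T\zeta(s)\,dW(s)$. We call $\zeta$ the \emph{integrand} of
$\xi$. Since $\E_r\xi=\E\xi+\int_0^r\zeta(s)\,dW(s)$, It\^o's isometry gives,
for $r\in[0,T]$,
\begin{equation}\label{iso}
\int_0^r\|\zeta(s)\|_2^2\,ds\les\|\E_r\xi\|_2^2,\qquad
\int_r^T\|\zeta(s)\|_2^2\,ds=\|\xi-\E_r\xi\|_2^2=\|\xi\|_2^2-\|\E_r\xi\|_2^2 .
\end{equation}

For $X\in\cX$, put $Y_X(t)=\E_tX(t)$ and let $Z_X(t,\cdot)$ be the integrand of
$X(t)$. Both depend linearly on $X$, and \eqref{iso} with $r=t$ yields
\begin{equation}\label{norms}
\|X\|^2=\int_0^T\Big(\|Y_X(t)\|_2^2+\int_t^T\|Z_X(t,s)\|_2^2\,ds\Big)dt,
\qquad \|(Y_X,Z_X)\|_{\cH^2}^2\les2\|X\|^2 .
\end{equation}
The pair $(Y_X,Z_X)$ has a jointly measurable adapted version. This is clear for
finite sums of processes $\one_A(t)\xi$, and extends to all of $\cX$ by density
and \eqref{norms}.

The pair $(Y,Z)=(Y_X,Z_X)$ satisfies \eqref{M} and
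\begin{equation}\label{X}
X(t)=Y(t)+\int_t^TZ(t,s)\,dW(s).
\end{equation}
Conversely, let $(Y,Z)\in\cH^2[0,T]$ satisfy \eqref{M}. Then \eqref{X} defines
the element $X(t)=\E Y(t)+\int_0^TZ(t,s)\,dW(s)$ of $\cX$, and
$(Y_X,Z_X)=(Y,Z)$. Thus \emph{$X\mapsto(Y_X,Z_X)$ is a bijection from $\cX$ onto
the set of pairs in $\cH^2[0,T]$ that satisfy \eqref{M}.}

\section{Singular backward stochastic Volterra equations}

The theorem is proved in Section 3.1. The examples in Section 3.2 are not used
in the proof.

\subsection{Well-posedness by a single contraction}

The hypothesis is that of \cite{WZ}, and we keep its label.

\medskip
\noindent\textbf{(H3.1)} The map
$g:\Delta^*\times H\times\HS\times\HS\times\Omega\to H$ is measurable, the
process $g(t,\cdot,y,z_1,z_2)$ is progressively measurable for each
$(t,y,z_1,z_2)$, and $g(t,s,0,0,0)=0$. For all values of the arguments,
\[
|g(t,s,y,z_1,z_2)-g(t,s,y',z_1',z_2')|
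\les L_y(t,s)|y-y'|+L_{z_1}(t,s)|z_1-z_1'|+L_{z_2}(t,s)|z_2-z_2'|,
\]
with kernels such that
\[
L_y\in L^2(\Delta^*),\qquad
K:=\sup_{t\in(0,T)}\int_t^TL_{z_1}(t,s)^2\,ds<\infty,\qquad
L_{z_2}\in\sL^2(\Delta^*).
\]

\begin{theorem}[Wang--Zheng {\cite[Theorem 3.3]{WZ}}]\label{main}
Assume \textup{(H3.1)} and let $\psi\in L^2_{\cF_T}(0,T;H)$. Equation
\eqref{BSVIE} has exactly one adapted M-solution $(Y,Z)\in\cH^2[0,T]$, and
\begin{equation}\label{apriori}
\|(Y,Z)\|_{\cH^2}^2\les C\,\E\int_0^T|\psi(t)|^2\,dt .
\end{equation}
If $(\bar g,\bar\psi)$ is a second set of data satisfying the same assumptions,
with adapted M-solution $(\bar Y,\bar Z)$, then
\begin{equation}\label{stability}
\begin{aligned}
\|(Y-\bar Y,Z-\bar Z)\|_{\cH^2}^2\les C\Big\{&\E\int_0^T|\psi(t)-\bar\psi(t)|^2\,dt\\
&+\E\int_0^T\Big(\int_t^T
\big|(g-\bar g)(t,s,\bar Y(s),\bar Z(t,s),\bar Z(s,t))\big|\,ds\Big)^2dt\Big\}.
\end{aligned}
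\end{equation}
The constant $C$ depends only on $T$ and the three kernels of $g$.
\end{theorem}

Two lemmas precede the proof, one for each weight. The first is an estimate at a
fixed time $t$, and will handle $Z(t,s)$.

\begin{lemma}\label{lemq}
Fix $t\in[0,T)$ and nonnegative functions $L,u\in L^2(t,T)$ and $h\in L^1(t,T)$.
Put $q(s)=\exp\big(16\int_t^sL(r)^2dr\big)$. Let $f$ be an adapted $H$-valued
process on $[t,T]$ with $\|f(s)\|_2\les L(s)u(s)+h(s)$ for a.e.\ $s$. Then
$\xi=\int_t^Tf(s)\,ds$ and its integrand $\zeta$ satisfy
\begin{equation}\label{row}
\Big(\|\E_t\xi\|_2^2+\int_t^Tq(s)\|\zeta(s)\|_2^2\,ds\Big)^{1/2}
\les\frac12\Big(\int_t^Tq(s)u(s)^2\,ds\Big)^{1/2}+2q(T)\int_t^Th(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Put $F(r)=\int_r^T(Lu+h)\,ds$. By Minkowski's inequality,
$\|\int_r^Tf\,ds\|_2\les F(r)$ for $r\in[t,T]$. In particular
$\|\xi\|_2\les F(t)<\infty$. The variable $\int_t^rf\,ds$ is $\cF_r$-measurable,
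and $\E_r\xi$ is the best $\cF_r$-measurable approximation of $\xi$. Hence, by
\eqref{iso},
\[
\int_r^T\|\zeta(s)\|_2^2\,ds=\|\xi-\E_r\xi\|_2^2
\les\Big\|\xi-\int_t^rf\,ds\Big\|_2^2\les F(r)^2 .
\]
Write $q(s)=1+\int_t^sq'(r)\,dr$. By \eqref{iso} and Fubini's theorem, the
square of the left side of \eqref{row} equals
\[
\|\xi\|_2^2+\int_t^Tq'(r)\int_r^T\|\zeta(s)\|_2^2\,ds\,dr
\les F(t)^2+\int_t^Tq'F^2\,dr=:N^2,
\]
where $0\les N<\infty$. Clearly $F\les F(t)\les N$. Also
$\int_t^TqL^2F^2\,dr\les N^2/16$, because $q'=16L^2q$. Now integrate by parts,
using $q(t)=1$ and $F(T)=0$, and apply the Cauchy--Schwarz inequality:
\[
N^2=2\int_t^TqF\,(Lu+h)\,dr
\les2\cdot\frac N4\Big(\int_t^Tqu^2\,dr\Big)^{1/2}+2q(T)\,N\int_t^Th\,dr .
\]
So $N$ is at most the right side of \eqref{row}.
\end{proof}

The second lemma handles $Y(s)$ and $Z(s,t)$. For $X\in\cX$ and
$(t,s)\in\Delta^*$, set
\[
h_X(t,s)=L_y(t,s)\|Y_X(s)\|_2+L_{z_2}(t,s)\|Z_X(s,t)\|_2 .
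\]

\begin{lemma}\label{lemp}
Let $L_y\in L^2(\Delta^*)$, $L_{z_2}\in\sL^2(\Delta^*)$ and $\e>0$. There is a
step function $p:[0,T]\to[1,\infty)$ such that
\[
\int_0^Tp(t)\Big(\int_t^Th_X(t,s)\,ds\Big)^2dt
\les\e^2\int_0^Tp(t)\|Y_X(t)\|_2^2\,dt\qquad\text{for all }X\in\cX .
\]
\end{lemma}

\begin{proof}
Put $\delta=\e^2/8$, and take a partition $\{U_i\}_{i=0}^m$ as in condition 2)
for $L_{z_2}$. Let $D$ be the set of $(t,s)\in\Delta^*$ for which $t$ and $s$
lie in the same interval of the partition. Refining the partition preserves the
bound in 2), and makes the area of $D$ as small as we wish. So we may also
assume that $\iint_DL_y^2\,ds\,dt<\delta$.

Let $p=\rho^i$ on $[U_i,U_{i+1})$, the last interval being closed, where
$\rho>1$. The ratio $p(t)/p(s)$ equals $1$ on $D$ and is at most $1/\rho$ on
$\Delta^*\setminus D$. By $L_y\in L^2(\Delta^*)$ and condition 1), we can
therefore fix $\rho$ so large that the functions
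\[
a(t)=\int_t^T\frac{p(t)}{p(s)}L_y(t,s)^2\,ds,\qquad
b(t)=\int_t^T\frac{p(t)}{p(s)}L_{z_2}(t,s)^2\,ds
\]
satisfy $\int_0^Ta(t)\,dt\les2\delta$ and $b\les2\delta$ almost everywhere.

Given $X\in\cX$, write $S=\int_0^Tp(s)\|Y_X(s)\|_2^2\,ds$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
p(t)\Big(\int_t^Th_X(t,s)\,ds\Big)^2
\les2a(t)\,S+2b(t)\int_t^Tp(s)\|Z_X(s,t)\|_2^2\,ds .
\end{equation}
By Fubini's theorem and the first relation in \eqref{iso},
\[
\int_0^T\!\!\int_t^Tp(s)\|Z_X(s,t)\|_2^2\,ds\,dt
=\int_0^Tp(s)\int_0^s\|Z_X(s,t)\|_2^2\,dt\,ds\les S .
\]
Integrating \eqref{cs} over $t$ thus gives the bound $8\delta S=\e^2S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
q(t,s)=\exp\Big(16\int_t^sL_{z_1}(t,r)^2\,dr\Big),\qquad \kappa=e^{16K},
\]
so that $1\les q\les\kappa$. Take $p$ from Lemma \ref{lemp} with
$\e=1/(8\kappa)$, and define
\begin{equation}\label{star}
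N_t(X)=\Big(\|Y_X(t)\|_2^2+\int_t^Tq(t,s)\|Z_X(t,s)\|_2^2\,ds\Big)^{1/2},\qquad
\|X\|_*^2=\int_0^Tp(t)N_t(X)^2\,dt .
\end{equation}
This is an equivalent norm on $\cX$, since \eqref{norms} gives
\begin{equation}\label{equiv}
\|X\|^2\les\|X\|_*^2\les\kappa\,(\max p)\,\|X\|^2 .
\end{equation}

\emph{Step 1: The fixed point equation.} For $X\in\cX$, let
$g_X(t,s)=g(t,s,Y_X(s),Z_X(t,s),Z_X(s,t))$. This process is jointly measurable.
It is adapted in $s$, because $Y_X(s)$ and $Z_X(t,s)$ are $\cF_s$-measurable and
$Z_X(s,t)$ is $\cF_t$-measurable, with $t<s$. By (H3.1),
\begin{equation}\label{lip}
\|g_{X_1}(t,s)-g_{X_2}(t,s)\|_2\les L_{z_1}(t,s)\|Z_X(t,s)\|_2+h_X(t,s),
\qquad X=X_1-X_2 .
\end{equation}
Take $X_2=0$, for which $g_{X_2}=0$. The Cauchy--Schwarz inequality for the
first term and Lemma \ref{lemp} for the second show that
$t\mapsto\int_t^T\|g_X(t,s)\|_2\,ds$ lies in $L^2(0,T)$. Hence
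\[
G(X)(t)=\int_t^Tg_X(t,s)\,ds
\]
defines a map $G:\cX\to\cX$. By \eqref{X} and the bijection of Section 2, the
adapted M-solutions of \eqref{BSVIE} are exactly the pairs $(Y_X,Z_X)$ with
\begin{equation}\label{fix}
X=\psi+G(X).
\end{equation}

\emph{Step 2: The contraction.} Let $X_1,X_2\in\cX$ and $X=X_1-X_2$. By
\eqref{lip}, for almost every $t$ we can apply Lemma \ref{lemq} with
\[
f=g_{X_1}(t,\cdot)-g_{X_2}(t,\cdot),\qquad L=L_{z_1}(t,\cdot),\qquad
u=\|Z_X(t,\cdot)\|_2,\qquad h=h_X(t,\cdot).
\]
This gives
\[
N_t\big(G(X_1)-G(X_2)\big)\les\frac12N_t(X)+2\kappa\int_t^Th_X(t,s)\,ds .
\]
Take norms in $L^2\big((0,T),p(t)\,dt\big)$ and use Lemma \ref{lemp}:
\begin{equation}\label{contr}
\|G(X_1)-G(X_2)\|_*\les\Big(\frac12+2\kappa\e\Big)\|X\|_*=\frac34\|X_1-X_2\|_* .
\end{equation}
By Banach's theorem, \eqref{fix} has exactly one solution in $\cX$. This proves
existence and uniqueness.

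\emph{Step 3: The estimates.} Let $X=\psi+G(X)$ and
$\bar X=\bar\psi+\bar G(\bar X)$, where $\bar G$ is built from $\bar g$ as in
Step 1. Then
\[
X-\bar X=G(X)-G(\bar X)+R,\qquad R=\psi-\bar\psi+G(\bar X)-\bar G(\bar X),
\]
so $\|X-\bar X\|_*\les4\|R\|_*$ by \eqref{contr}. With \eqref{norms} and
\eqref{equiv} we obtain
\[
\|(Y-\bar Y,Z-\bar Z)\|_{\cH^2}^2\les2\|X-\bar X\|_*^2
\les32\,\kappa\,(\max p)\,\|R\|^2 .
\]
Since $\|R\|^2$ is at most twice the expression in braces in \eqref{stability},
that estimate holds with $C=64\,\kappa\max p$. Finally, for $\bar g=g$ and
$\bar\psi=0$ the solution is $(\bar Y,\bar Z)=(0,0)$, and \eqref{stability}
becomes \eqref{apriori}.
\end{proof}

\begin{remark}\label{credit}
The proof is related to earlier work as follows.
\begin{itemize}
\item[(i)] No lemma of \cite{WZ} is used. The partition in Lemma \ref{lemp} is
of the same kind as the one chosen there. Here it serves only to define $p$, and
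no equation is solved on its intervals.

\item[(ii)] Renorming to obtain a global contraction is Bielecki's method
\cite{Bie}, which Shi--Wang \cite{SW} applied to M-solutions. Exponentials of
integrated Lipschitz coefficients were used as weights for BSDEs by
El Karoui--Huang \cite{EH}. Bounding a weighted norm of $Z$ through its tails,
without It\^o's formula, appears in \cite[Lemma 3.1 of the preprint]{SW}. The
last step of Lemma \ref{lemq} is the classical proof of Hardy's inequality.

\item[(iii)] The Cauchy--Schwarz and Fubini argument for $Z(s,t)$ in
Lemma \ref{lemp} appears, with exponential weights and convolution kernels, in
\cite[Lemma 3.2]{Ham}. The choice $p=\rho^i$ is the familiar diagonal scaling of
a block triangular matrix. The reformulation \eqref{fix} is a Volterra analogue
of that of Cheridito--Nam \cite{CN}, who turn backward equations into fixed
point problems for a random variable.
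\end{itemize}
What is added here is the combination of a step weight in $t$ with an
exponential weight chosen separately for each $t$. This is what allows a single
contraction to cover all of (H3.1).
\end{remark}

\subsection{Two examples on the choice of weights}

In this subsection $H=V=\R$, and $\|\cdot\|_*$ denotes \eqref{star} formed with
arbitrary bounded positive measurable weights $p$ and $q$. The usual exponential
weights correspond to $p(t)=e^{\beta A(t)}$, with $A$ continuous on $[0,T]$, and
to $q=1$ or $q(t,s)=e^{\beta(A(s)-A(t))}$. In both examples $g$ is linear and
satisfies (H3.1), but none of these weights makes $G$ a contraction.

The first example shows that $p$ cannot in general be continuous.

\begin{example}
Let $T=2$ and $g(t,s,y,z_1,z_2)=k(t,s)z_2$, where $k(t,s)=2(1-t)^{-1/2}$ if
$t<1<s<2-t$, and $k(t,s)=0$ otherwise. Then $\int_t^2k(t,s)^2ds\les4$, and the
partition $\{0,1,2\}$ verifies condition 2) for every $\delta$. So
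$k\in\sL^2(\Delta^*)$. For $0<\tau<1/2$, take
\[
X(t)=\one_{(1,1+\tau)}(t)\big[W(1-\tau)-W(1-2\tau)\big].
\]
Then $Z_X(s,t)=\one_{(1,1+\tau)}(s)\one_{(1-2\tau,1-\tau)}(t)$, and therefore
\[
G(X)(t)=2\tau(1-t)^{-1/2}\one_{(1-2\tau,1-\tau)}(t),\qquad
\|X\|^2=\tau^2,\qquad \|G(X)\|^2=4\tau^2\ln2 .
\]
Both $X$ and $G(X)$ are adapted, so the term of \eqref{star} that contains $q$
vanishes for both. If $p$ is continuous at $1$, it follows that
$\|G(X)\|_*^2/\|X\|_*^2\to4\ln2>1$ as $\tau\to0$, whatever $q$ is.
\end{example}

The second example shows that $q$ cannot in general be uniformly close to $1$
near the diagonal. Its kernel is a multiple of the one in
\cite[Example 2.1(i)]{WZ}.

\begin{example}
Let $g(t,s,y,z_1,z_2)=2(T-t)^{-1/2}z_1$, so that $K=4$. For $0<\tau<T$, take
$X(t)=\one_{(T-\tau,T)}(t)[W(T)-W(t)]$. Then $Y_X=0$,
$Z_X(t,s)=\one_{\{T-\tau<t<s\}}$ and
$G(X)(t)=2(T-t)^{1/2}\one_{(T-\tau,T)}(t)$. Thus
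\[
\|X\|_*^2=\int_{T-\tau}^Tp(t)\int_t^Tq(t,s)\,ds\,dt,\qquad
\|G(X)\|_*^2=4\int_{T-\tau}^Tp(t)(T-t)\,dt .
\]
If $q(t,s)\to1$ as $(t,s)\to(T,T)$ in $\Delta^*$, then
$\|G(X)\|_*^2/\|X\|_*^2\to4$ as $\tau\to0$, whatever $p$ is.
\end{example}

\section{Concluding remark}

Under (H3.1), the M-solution problem for \eqref{BSVIE} is the equation
$X=\psi+G(X)$ in $L^2_{\cF_T}(0,T;H)$, and $G$ is a $\frac34$-contraction for
the norm \eqref{star} with the weights chosen in Section 3.1. Existence,
uniqueness and both estimates follow from this fact. It also shows that the
Picard iteration $X_{n+1}=\psi+G(X_n)$ converges geometrically on the whole of
$[0,T]$, from any starting point. The weights enter only the analysis of this
iteration, and are not needed to define it.

\begin{thebibliography}{99}

\bibitem{AGY} V.~Anh, W.~Grecksch, J.~Yong, \emph{Regularity of backward
stochastic Volterra integral equations in Hilbert spaces}, Stoch. Anal. Appl.,
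29 (2011), 146--168.

\bibitem{AM} J.~A.~Asadzade, N.~I.~Mahmudov, \emph{Singular mean-field backward
stochastic Volterra integral equations in infinite dimensional spaces},
arXiv:2411.19433.

\bibitem{Bie} A.~Bielecki, \emph{Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl. III, 4 (1956),
261--264.

\bibitem{CN} P.~Cheridito, K.~Nam, \emph{BSE's, BSDE's and fixed-point
problems}, Ann. Probab., 45 (2017), 3795--3828.

\bibitem{EH} N.~El Karoui, S.-J.~Huang, \emph{A general result of existence and
uniqueness of backward stochastic differential equations}, in Backward
Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman,
Harlow, 1997, 27--36.

\bibitem{Ham} Y.~Hamaguchi, \emph{Infinite horizon backward stochastic Volterra
integral equations and discounted control problems}, ESAIM Control Optim. Calc.
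Var., 27 (2021), 47 pp.; arXiv:2105.02438.

\bibitem{HW} Y.~Hamaguchi, T.~Wang, \emph{Linear-quadratic stochastic Volterra
controls I: Causal feedback strategies}, arXiv:2204.08333.

\bibitem{Lin} J.~Lin, \emph{Adapted solution of a backward stochastic nonlinear
Volterra integral equation}, Stoch. Anal. Appl., 20 (2002), 165--183.

\bibitem{LZ} Q.~L\"u, X.~Zhang, \emph{Mathematical Control Theory for Stochastic
Partial Differential Equations}, Springer, 2021.

\bibitem{PP} E.~Pardoux, S.~Peng, \emph{Adapted solution of a backward
stochastic differential equation}, Systems Control Lett., 14 (1990), 55--61.

\bibitem{SW} Y.~Shi, T.~Wang, \emph{Solvability of general backward stochastic
Volterra integral equations}, J. Korean Math. Soc., 49 (2012), 1301--1321;
preprint version arXiv:1001.3557.

\bibitem{WS} T.~Wang, Y.~Shi, \emph{A maximum principle for forward-backward
stochastic Volterra integral equations and applications in finance},
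arXiv:1004.2206.

\bibitem{WZ} T.~Wang, M.~Zheng, \emph{Singular backward stochastic Volterra
integral equations in infinite dimensional spaces}, arXiv:2312.04094.

\bibitem{Y06} J.~Yong, \emph{Backward stochastic Volterra integral equations and
some related problems}, Stochastic Process. Appl., 116 (2006), 779--795.

\bibitem{Y08} J.~Yong, \emph{Well-posedness and regularity of backward
stochastic Volterra integral equations}, Probab. Theory Relat. Fields, 142
(2008), 21--77.

\end{thebibliography}
\end{document}
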